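\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mink}{\dim_{\mathrm{M}}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Adaptivity of Deep Neural Networks\\
to the Minkowski Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakada and Imaizumi (2020) showed that ReLU networks of fixed depth with
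$O(\eps^{-d/\beta})$ parameters approximate $\beta$-H\"older functions within
$\eps$ on any subset of $[0,1]^D$ of Minkowski dimension less than $d$. They
deduced the regression rate $n^{-2\beta/(2\beta+d)}$, up to logarithms. We give
short, self-contained proofs of both theorems. The main observation is that a
telescoping sum turns an arbitrary cover by balls into an exact partition of
unity, which a sparse network computes with four hidden layers. It does not
matter how the balls overlap, so the proof needs no grid, no grouping of cells,
and no network for maxima or medians. The conclusions also become slightly
stronger: the depth is independent of $D$, and the regression bound has one
logarithmic factor instead of two.
\end{abstract}

\section{Introduction}

\textit{Deep neural networks} (DNNs) are often applied to covariates that have
many coordinates but occupy a small part of their ambient space. The usual
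setting for studying this situation is the regression model
\begin{equation}\label{eq:model}
  Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\quad \xi_i\sim N(0,\sigma^2),
  \qquad i=1,\dots,n,
\end{equation}
where all the $X_i$ and $\xi_i$ are independent, $\sigma>0$, $\mu$ is a
probability measure on $[0,1]^D$, and $f_0$ has smoothness $\beta>0$.

\textit{The curse of dimensionality} limits the squared $L^2(\mu)$ error to the
order $n^{-2\beta/(2\beta+D)}$ when nothing is assumed about $\mu$.
\citet{NI} showed that, for DNNs, $D$ may be replaced by any $d$ larger than the
Minkowski dimension of the support of $\mu$. The core of their work is an
approximation theorem. Its proof covers the support by cubes and cuts off an
approximate Taylor polynomial near each cube. Since neighboring pieces overlap,
the cubes are sorted into $5^D$ separated groups, and a further network takes
the maximum of the group sums. The networks for monomials are taken from
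\citet{PV}.

In this study, we avoid the analysis of overlaps altogether. Let $\rho$ be the
ReLU, let $\phi_1,\dots,\phi_N\ge0$ be bump functions listed in any order, and put
\begin{equation}\label{eq:telescope}
  T_0=1,\qquad T_i=\rho(1-\phi_1-\dots-\phi_i),\qquad \psi_i=T_{i-1}-T_i .
\end{equation}
Then $0\le\psi_i\le\phi_i$, and $\sum_i\psi_i=1$ wherever some $\phi_i\ge1$.
We use these weights to average the coefficients of the local Taylor
polynomials, and then evaluate a single polynomial. Table~\ref{tab:summary}
shows the resulting bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc}
\toprule
 & \citet{NI} & This study\\
\midrule
Parameters & $O(\eps^{-d/\beta})$ & $O(\eps^{-d/\beta})$\\
Layers & fixed, linear in $D$ & fixed, independent of $D$\\
Size of parameters & $O(\eps^{-s})$ for some $s$ & $O(\eps^{-1/\beta})$\\
Generalization error & $O(n^{-2\beta/(2\beta+d)}\log^2 n)$
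                     & $O(n^{-2\beta/(2\beta+d)}\log n)$\\
\bottomrule
\end{tabular}
\caption{Bounds for accuracy $\eps$ and sample size $n$.}
\label{tab:summary}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We prove the approximation theorem, for all $\beta$ and within its stated
bounds on size, depth and weights, from Taylor's formula and two elementary
lemmas. No result on neural networks is imported.
\item We derive the generalization theorem from Markov's inequality and a union
bound, by a classical likelihood argument. This replaces the chaining, Gaussian
concentration and Bernstein steps of the original proof.
\end{enumerate}

Section~\ref{sec:dim} recalls the Minkowski dimension. Sections~\ref{sec:approx}
and~\ref{sec:gen} state the two theorems and outline their proofs.
Section~\ref{sec:compare} compares the argument with earlier ones and attributes
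its ingredients, and Section~\ref{sec:conclusion} concludes. Complete proofs are
in Appendix~\ref{app:proofs}, which does not use the remarks of
Appendix~\ref{app:support}.

\subsection{Basic Notation}

We write $[N]=\{1,\dots,N\}$ and $\rho(t)=\max\{t,0\}$, applied coordinatewise to
vectors. The symbols $|\alpha|$, $\alpha!$, $x^\alpha$ and $\partial^\alpha$ have
their usual meaning for a multi-index $\alpha$. The support of $\mu$ is
$\supp(\mu)$, and $\mN(E,\gamma)$ is the least number of $\ell^\infty$-balls of
radius $\gamma$ needed to cover $E$.

\section{Intrinsic Dimensionality of Covariates}\label{sec:dim}

\begin{definition}[Minkowski dimension]
For $E\subset[0,1]^D$, $\mink E$ is the infimum of the numbers $d'\ge0$ such that
$\gamma^{d'}\mN(E,\gamma)\to0$ as $\gamma\downarrow0$.
\end{definition}

As in \citet{NI}, the hypothesis on the covariates is $d>\mink\supp(\mu)$. It
gives
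\begin{equation}\label{eq:cover}
  \mN(\supp(\mu),\gamma)=O(\gamma^{-d'})\quad\text{as }\gamma\downarrow0,
  \qquad\text{for some }d'<d .
\end{equation}
No other property of $\mu$ is used.

\section{Approximation Results}\label{sec:approx}

\subsection{Preparation}

\begin{definition}[Deep neural networks]
A network with $\ell$ layers is a composition
$A_\ell\circ\rho\circ A_{\ell-1}\circ\dots\circ\rho\circ A_1$ of affine maps $A_j$
and ReLUs. It has $\ell-1$ \textit{hidden layers}, whose coordinates are called
\textit{units}. Its \textit{parameters} are the matrix entries and biases of the
$A_j$. The class $\mF(W,L,B)$ consists of the functions $[0,1]^D\to\R$ computed
with at most $L$ layers and at most $W$ nonzero parameters, all in $[-B,B]$.
\end{definition}

Since $\rho(t)=t$ for $t\ge0$, a nonnegative affine function of one layer can be
stored as a unit of the next.

\begin{definition}[H\"older ball]
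Let $\beta,M>0$ and $k=\lceil\beta\rceil-1$. The ball $\mH(\beta,M)$ consists of
the $f\in C^k([0,1]^D)$ with $|\partial^\alpha f|\le M$ for $|\alpha|\le k$ and
$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le M\|x-y\|_\infty^{\beta-k}$ for
$|\alpha|=k$.
\end{definition}

The ball of radius $M$ in \citet{NI} lies in $\mH(\beta,2M)$; see
Appendix~\ref{app:holder}. Throughout, we put
\[
  J=\max\{0,\lceil\log_2\beta\rceil\},\qquad L_0=6+(2+\beta/d)J .
\]

\subsection{Approximation with Low Dimensionality}

\begin{theorem}[Approximation]\label{thm:approx}
Let $d>\mink\supp(\mu)$ and $\beta,M,C_1>0$. There is an $\eps_0>0$ such that,
for every $\eps\in(0,\eps_0)$ and every $f_0\in\mH(\beta,M)$, some
\[
  f^*\in\mF\bigl(C_1\eps^{-d/\beta},\ L_0,\ 2(2M/\eps)^{1/\beta}\bigr)
\]
satisfies $|f^*-f_0|\le\eps$ at every point of $\supp(\mu)$.
\end{theorem}

Taking $C_1=1$ and $\eps=W^{-\beta/d}$ gives the rate.

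\begin{corollary}[Approximation rate]
For all large $W$, networks with at most $L_0$ layers and $W$ nonzero parameters
approximate every $f_0\in\mH(\beta,M)$ within $W^{-\beta/d}$ in $L^\infty(\mu)$.
\end{corollary}

Theorem~\ref{thm:approx} contains Theorem~5 of \citet{NI}, including its
constants. Their bound on the depth,
$11+6D+(11+(1+\beta)/d)(1+\max\{1,\lceil\log_2\beta\rceil\})$, exceeds $L_0$.
Their condition $B=O(\eps^{-s})$ holds with $s=1/\beta$. Their explicit $C_1$,
which is polynomial in $D$, is admissible because every positive $C_1$ is.
This last freedom comes from the strict inequality in \eqref{eq:cover}, and it
conceals no factor exponential in $D$. Indeed, the proof gives the count
\eqref{eq:count}, which is polynomial in $D$ and holds for every $\eps\le2M$.

\medskip
\noindent\textbf{Proof Outline of Theorem~\ref{thm:approx}}:
Cover $\supp(\mu)$ by $N$ balls with radius of order $\eps^{1/\beta}$. Let
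$P_i(x)=\sum_\alpha a_{i,\alpha}x^\alpha$ be the Taylor polynomial of $f_0$ at the
$i$-th center, and let $\phi_i$ be a cone over the doubled $i$-th ball. With
$\psi_i$ as in \eqref{eq:telescope},
\[
  f_0(x)\approx\sum_i\psi_i(x)P_i(x)
  =\sum_{|\alpha|\le k}\Bigl(\sum_i a_{i,\alpha}\psi_i(x)\Bigr)x^\alpha
  \qquad\text{on }\supp(\mu).
\]
The inner sums are computed exactly with $O(N\log N)$ parameters
(Lemma~\ref{lem:partition}). The number of products that remain does not depend
on $N$, and each costs $o(\eps^{-d/\beta})$ parameters at fixed depth
(Lemma~\ref{lem:product}). By \eqref{eq:cover}, $N\log N$ is also
$o(\eps^{-d/\beta})$.

\section{Generalization Results}\label{sec:gen}

For data from \eqref{eq:model}, the estimator of \citet{NI} is a least squares
network, clipped after fitting at a level $C_B$:
\begin{equation}\label{eq:estimator}
  \tilde f\in\argmin_{f\in\mF}\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad
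  \hat f=\max\{-C_B,\min\{C_B,\tilde f\}\}.
\end{equation}

\begin{theorem}[Generalization]\label{thm:gen}
Let $d>\mink\supp(\mu)$, $\beta,M,C_1,b>0$ and $L\ge L_0$. In
\eqref{eq:estimator}, take $\mF=\mF(W,L,B)$ with
\[
  W=C_1n^{d/(2\beta+d)},\qquad 2(2M)^{1/\beta}n^{1/(2\beta+d)}\le B\le n^b .
\]
There are constants $C=C(C_1,L,b,\sigma)$ and $n_0$ with the following property.
For every $n\ge n_0$ and $f_0\in\mH(\beta,M)$, with probability at least
$1-2\exp(-n^{d/(2\beta+d)})$,
\[
  \|\hat f-f_0\|_{L^2(\mu)}^2\le C\,(1+C_B^2)\,n^{-2\beta/(2\beta+d)}\log n
\]
for all minimizers $\tilde f$ and all $C_B\ge\|f_0\|_{L^\infty(\mu)}$.
\end{theorem}

The choice $B\asymp n^{2\beta s/(2\beta+d)}\log n$ of \citet{NI} is admissible for
any $s\ge1/\beta$. Once $\log n\ge C_B^2$, our bound is at most
$Cn^{-2\beta/(2\beta+d)}(1+\log n)^2$, with $C$ independent of $C_B$. This is their
Theorem~7, in which we read the clipping level as fixed before $n$ is taken
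large. Appendix~\ref{app:clip} shows that some such restriction is necessary.
Their minimax lower bound does not concern networks, and we do not revisit it.

\medskip
\noindent\textbf{Proof Outline of Theorem~\ref{thm:gen}}:
Least squares maximizes $Z(f)$, the square root of the likelihood ratio of $f$ to
$f_0$. The means of $Z(f)$ and $1/Z(f)$ are explicit Gaussian integrals. Markov's
inequality therefore shows that $Z(f^*)$ is not too small for the network $f^*$
of Theorem~\ref{thm:approx}, and that $Z(f)$ is smaller for every $f$ far from
$f_0$ (Lemma~\ref{lem:oracle}). The second claim uses a union bound over a
discretization of the parameters (Lemma~\ref{lem:entropy}).

\section{Comparison with Related Studies}\label{sec:compare}

\subsection{Other Proofs for Low Dimensional Sets}

The proofs closest to ours all start from local Taylor polynomials. They differ
in how the polynomials are joined, as shown in Table~\ref{tab:compare}.

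\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.7cm}|p{6.6cm}p{2.5cm}}
\toprule
Study & How the local pieces are joined & Depth\\
\midrule
\citet{NI}; \citet{Zetal} & cutoff networks, separated groups of cubes, a network
for the maximum & fixed\\
\citet{CB1,CB2} & tensor-product partition of unity on a grid, multiplication
networks in every cell & $O(\log(1/\eps))$\\
\citet{NL} & rounding to a grid, memorization of coefficients, median smoothing
& flexible\\
This study & the identity \eqref{eq:telescope} & fixed\\
\bottomrule
\end{tabular}
\caption{Constructions for H\"older functions on sets with small covering
numbers.}
\label{tab:compare}
\end{table}

The most direct earlier argument that we know is the one in the second row. It
keeps those terms of the construction of \citet{Y17} that are relevant to $\mu$.
Its partition of unity is not piecewise linear, so it must itself be approximated
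cell by cell, and the stated depth grows as $\eps\to0$. Hat functions on a
triangulation are piecewise linear \citep{Y18,YZ}, but they require a lattice, a
count of the vertices near the support, and networks for minima. With
\eqref{eq:telescope}, the cover in the definition of the dimension is used as it
stands, and the partition of unity is exact. The longer argument of \citet{NL}
also treats fully connected networks of variable width and depth, which we do not
consider.

\subsection{Origin of the Ingredients}

Telescoping partitions of unity are classical, and we do not claim
\eqref{eq:telescope} as a new identity. It is the additive form of the
construction $\psi_i=\phi_i\prod_{j<i}(1-\phi_j)$ in \citet[Theorem~2.13]{Rudin}.
Obtaining all partial sums from dyadic blocks is standard for circuits and data
structures \citep{CFL,Fenwick}. What we have not seen elsewhere is the use of
these two facts together to localize a sparse network of fixed depth.

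Computing Taylor coefficients first and multiplying afterwards appears in
\citet{YZ} and \citet{Lu}. Lemma~\ref{lem:product} is a compact version of the
sawtooth method of \citet{Tel} and \citet{Y17}, whose fixed-depth forms are due to
\citet{PV} and \citet{Lu}. Lemma~\ref{lem:entropy} is the usual entropy bound
\citep{SH,NI}. Lemma~\ref{lem:oracle} follows the square-root likelihood method of
\citet{BC} and \citet{WS}. All of these lemmas are proved below.

\section{Conclusion}\label{sec:conclusion}

The adaptivity of DNNs to the Minkowski dimension requires no geometric
information beyond the number of balls in a cover. A ReLU applied to partial sums
resolves all overlaps, and the remaining work is the evaluation of one
polynomial. As a result, the depth depends only on $\beta$ and $d$.

\appendix

\section{Supportive Discussion}\label{app:support}

\subsection{The H\"older Ball}\label{app:holder}

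The norm printed in \citet{NI} is $a+a'$, where $a$ bounds the derivatives of
order less than $k$ and $a'$ is the H\"older constant of those of order $k$.
Suppose $a+a'\le M$ and $|\alpha|=k\ge1$. The mean value theorem along an edge of
the cube gives a point where $|\partial^\alpha f|\le2a$. Hence
$|\partial^\alpha f|\le2a+a'\le2M$ everywhere, and $f\in\mH(\beta,2M)$. For $k=0$
the printed norm has no supremum term, but the bound $|f_0|\le M$ is understood
there and is used in their proof.

\subsection{The Clipping Level}\label{app:clip}

A bound for all minimizers cannot be uniform over arbitrarily large $C_B$. Take
$D=2$, $\beta=d=1$ and $f_0=0$, and let $\mu$ give mass $2^{-j}$ to $(1/j,0)$ for
$j\ge1$. Its support has dimension $1/2$. Put $j_0=\lceil2\log_2n\rceil$. With
probability tending to one, only atoms with $j\le j_0$ are observed and all
$|Y_i|\le\log n$. Interpolate the mean responses at the observed atoms linearly
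in $x_1$, and extend by constants. This function minimizes the empirical loss,
and it needs $O(\log n)$ parameters of size $O(\log^3n)$. Now add
$n^{4/3}\rho(1/j_0-x_1)$, realized by a chain of five weights $n^{4/15}$. The sum
is another minimizer in the class of Theorem~\ref{thm:gen}. For large enough
$C_B$, the atom $j_0+1$ alone contributes an error of order $n^{2/3}/\log^4n$.

\subsection{The Case \texorpdfstring{$d'=d$}{d'=d}}

The bound $W=O(\eps^{-d/\beta})$ persists if \eqref{eq:cover} holds only with
$d'=d$, although the theorems do not require this. In the proof below, choose as
centers a maximal subset of $\supp(\mu)$ with mutual $\ell^1$-distances greater
than $\delta$, so that $N\le\mN(\supp(\mu),\delta/(2D))$. Then
$\psi_i=\rho(1-R_i)-\rho(1-R_i-\phi_i)$, where $R_i$ is the sum of those $\phi_j$
with $j<i$ and $\|z_j-z_i\|_1<4\delta$. Indeed, both sides vanish where
$\phi_i=0$, and the omitted $\phi_j$ vanish where $\phi_i>0$. By comparing volumes,
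$R_i$ has at most $9^D$ terms, so $9^D$ can replace $\log N$ in \eqref{eq:count}.

\section{Proof of Main Results}\label{app:proofs}

\subsection{About Theorem \ref{thm:approx}}

\subsubsection{Two Sub-Neural Networks}

\begin{lemma}[Partition of unity]\label{lem:partition}
Let $z_1,\dots,z_N\in[0,1]^D$ and $0<\delta\le1/2$. There are functions
$\psi_1,\dots,\psi_N\ge0$ on $[0,1]^D$ with the following properties.
\begin{enumerate}
\item $\psi_i(x)=0$ if $\|x-z_i\|_1\ge2\delta$.
\item $\sum_i\psi_i(x)\le1$, with equality if $\|x-z_i\|_1\le\delta$ for some $i$.
\item Let $c_1,\dots,c_N\in[-1,1]^K$ and $u=\sum_i\psi_ic_i$. Then
$(x,\mathbf 1+u(x))$ is the fifth hidden layer of a network with
$O(N(D+K+\log N))$ nonzero parameters, each of size at most $1/\delta$. The
implied constant is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi_i(x)=\rho(2-\|x-z_i\|_1/\delta)$ and define $T_i$ and $\psi_i$ by
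\eqref{eq:telescope}. We have $T_i\le T_{i-1}$, with equality where $\phi_i=0$.
This gives $\psi_i\ge0$ and property~1. Next, $\sum_i\psi_i=1-T_N\le1$. If
$\|x-z_i\|_1\le\delta$, then $\phi_i(x)\ge1$ and so $T_N(x)=0$. This gives
property~2.

For property~3, call a set $\{a2^h+1,\dots,(a+1)2^h\}\subset[N]$, with integers
$a,h\ge0$, a \textit{block}, and let $\Lambda=1+\log_2N$. Each index lies in at
most $\Lambda$ blocks. By the binary expansion of $i$, each $[i]$ is a disjoint
union of at most $\Lambda$ blocks. We therefore use the following hidden layers.
\begin{center}
\begin{tabular}{cll}
\toprule
Layer & Units & Parameters (at most)\\
\midrule
1 & $\rho(\pm(x_l-z_{i,l}))$ for $i\in[N]$, $l\in[D]$ & $4DN$\\
2 & $\phi_i$, using $|t|=\rho(t)+\rho(-t)$ & $(2D+1)N$\\
3 & $\sum_{j\in I}\phi_j$ for each block $I$ & $\Lambda N$\\
4 & $T_i$, from the blocks that make up $[i]$ & $(\Lambda+1)N$\\
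5 & $\mathbf 1+u=\mathbf 1+\sum_i(T_{i-1}-T_i)c_i$ & $K(N+1)$\\
\bottomrule
\end{tabular}
\end{center}
The entries of layer~3 are nonnegative, and so are those of layer~5, because
$u\in[-1,1]^K$ by property~2. Copying $x\ge0$ through the five layers takes $5D$
more parameters. Every parameter has size at most $\max\{2,1/\delta\}=1/\delta$.
\end{proof}

\begin{lemma}[Products]\label{lem:product}
Let $m,r\ge1$ be integers and $p=2^J$. There is a network $\Pi$ with $J(r+1)$
hidden layers, at most $p(m+1)$ units in each, and parameters in $[-2,2]$, such
that
\[
  |\Pi(y)-y_1\cdots y_p|\le p\,m^{-2r}\qquad\text{for }y\in[-1,1]^p .
\]
\end{lemma}

\begin{proof}
Let $\tau_j(t)=\dist(t,2m^{-j}\Z)\in[0,m^{-j}]$, and put $q(t)=t^2-\tau_r(t)^2$
for $|t|\le1$. Since $\tau_r(t)\le|t|$,
\begin{equation}\label{eq:square}
  0\le q(t)\le1,\qquad 0\le t^2-q(t)\le m^{-2r}.
\end{equation}
We claim that $q$ is a network. We have $\tau_0(t)=|t|$ for $|t|\le1$. Also
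$\tau_{j+1}\circ\tau_j=\tau_{j+1}$, because $\tau_{j+1}$ is even and
$2m^{-j}$-periodic. Hence
\[
  q(t)=\sum_{j=0}^{r-1}g_j(\tau_j(t)),\qquad\text{where }
  g_j(v)=v^2-\tau_{j+1}(v)^2\ge0 .
\]
Cut $[0,m^{-j}]$ into $m$ equal intervals. On each of them
$\tau_{j+1}(v)=\pm(v-a)$ for an endpoint $a\in[0,1]$, and so $g_j(v)=2av-a^2$.
Thus $\tau_{j+1}$ and $g_j$ are continuous and piecewise linear, vanish at $0$,
and have slopes in $[-1,1]$ and $[0,2]$, respectively. On $[0,m^{-j}]$, both are
therefore linear combinations of $\rho(v-im^{-j-1})$, $0\le i<m$, with
coefficients in $[-2,2]$.

Let the first hidden layer hold $\rho(t)$ and $\rho(-t)$, whose sum is
$\tau_0(t)$. For $0\le j<r$, let layer $j+2$ hold the $m$ units
$\rho(\tau_j(t)-im^{-j-1})$ and the nonnegative sum $\sum_{l<j}g_l(\tau_l(t))$. By
the preceding paragraph, each layer is computed from the previous one, and $q(t)$
is linear in the last. So $q$ is a network with $r+1$ hidden layers, at most $m+1$
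units in each, and parameters in $[-2,2]$.

By \eqref{eq:square}, the map $(v,w)\mapsto q(\frac{v+w}2)-q(\frac{v-w}2)$ sends
$[-1,1]^2$ into $[-1,1]$ and differs from $vw$ by at most $m^{-2r}$. Let $\Pi$ apply
it along a binary tree with leaves $y_1,\dots,y_p$. Each of the $J$ levels uses at
most $p$ copies of $q$. The linear output of a level is merged into the first
layer of the next, which only halves the size of its coefficients. The error
$e_j$ after $j$ levels satisfies $e_0=0$ and $e_{j+1}\le2e_j+m^{-2r}$, so
$e_J\le(p-1)m^{-2r}$.
\end{proof}

\subsubsection{Proof of the Approximation Bound}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $0<\eps\le2M$, let $r$ be the least integer greater than $\beta/d$, and put
\[
  K=\binom{D+k}{k},\qquad p=2^J,\qquad
  \delta=\frac12\Bigl(\frac{\eps}{2M}\Bigr)^{1/\beta},\qquad
  m=\Bigl\lceil\Bigl(\frac{2pK^2M}{\eps}\Bigr)^{1/(2r)}\Bigr\rceil .
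\]
Here $K$ is the number of multi-indices with $|\alpha|\le k$, and $p\ge k+1$.
Cover $\supp(\mu)$ by $N=\mN(\supp(\mu),\delta/D)$ balls of $\ell^\infty$-radius
$\delta/D$. After projection onto the cube, their centers $z_i$ lie in $[0,1]^D$,
and each point of $\supp(\mu)$ is within $\ell^1$-distance $\delta$ of some $z_i$.

\textbf{Step 1. Average the Taylor polynomials}:
Let $P_i$ be the Taylor polynomial of degree $k$ of $f_0$ at $z_i$. For
$x\in[0,1]^D$, Taylor's formula gives a point $y$ on the segment from $z_i$ to $x$
with
\[
  |f_0(x)-P_i(x)|
  =\Bigl|\sum_{|\alpha|=k}\bigl(\partial^\alpha f_0(y)-\partial^\alpha f_0(z_i)\bigr)
     \frac{(x-z_i)^\alpha}{\alpha!}\Bigr|
  \le M\|x-z_i\|_1^\beta .
\]
The coefficient of $x^\alpha$ in $P_i$ is
$\sum_{|\nu|\le k-|\alpha|}\partial^{\alpha+\nu}f_0(z_i)(-z_i)^\nu/(\alpha!\,\nu!)$,
which has size at most $KM$. So $P_i(x)=KM\sum_\alpha c_{i,\alpha}x^\alpha$ with
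$c_i\in[-1,1]^K$. Take $\psi_i$ and $u$ from Lemma~\ref{lem:partition}. For
$x\in\supp(\mu)$, its first two properties give
\begin{equation}\label{eq:average}
  \Bigl|f_0(x)-KM\sum_{|\alpha|\le k}u_\alpha(x)x^\alpha\Bigr|
  =\Bigl|\sum_i\psi_i(x)\bigl(f_0(x)-P_i(x)\bigr)\Bigr|
  \le M(2\delta)^\beta=\frac\eps2 .
\end{equation}

\textbf{Step 2. Multiply}:
After padding with ones, each $u_\alpha(x)x^\alpha$ is a product of $p$ numbers in
$[-1,1]$. Let $y_\alpha(x)$ list these factors, and set
\[
  f^*(x)=KM\sum_{|\alpha|\le k}\Pi(y_\alpha(x)).
\]
By Lemma~\ref{lem:product}, this changes the approximant in \eqref{eq:average} by
at most $K^2Mp\,m^{-2r}\le\eps/2$. Hence $|f^*-f_0|\le\eps$ on $\supp(\mu)$.

\textbf{Step 3. Count}:
Each factor in $y_\alpha$ is a unit of the fifth layer of
Lemma~\ref{lem:partition}, such a unit minus $1$, or the constant $1$. So the $K$
copies of $\Pi$ attach directly to that layer. The resulting network for $f^*$ has
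$6+J(r+1)\le L_0$ layers, and its parameters have size at most
$\max\{1/\delta,2KM\}$. For small $\eps$, this maximum is
$1/\delta=2(2M/\eps)^{1/\beta}$. The number of nonzero parameters is at most an
absolute constant times
\begin{equation}\label{eq:count}
  N(D+K+\log N)+KL_0\,p^2m^2 .
\end{equation}
By \eqref{eq:cover}, $N=O(\eps^{-d'/\beta})$ with $d'<d$. Also
$m^2=O(\eps^{-1/r})$ with $1/r<d/\beta$. Thus \eqref{eq:count}, which does not
depend on $f_0$, is $o(\eps^{-d/\beta})$, and the theorem follows.
\end{proof}

\subsection{About Theorem \ref{thm:gen}}

In this section, diameters refer to the supremum norm on $[0,1]^D$.

\begin{lemma}[Discretization]\label{lem:entropy}
Let $W\ge D$ and $L\ge1$ be integers, $B\ge1$, $0<\eta\le1$ and $A=(W+1)B$. Then
$\mF(W,L,B)$ is a union of at most $L(3LWA/\eta)^W$ sets of diameter at most
$LA^L\eta$.
\end{lemma}

\begin{proof}
A unit whose incoming weights and bias all vanish equals zero. By deleting or
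adding such units, we may assume that every hidden layer has exactly $W$ units.
There are then at most $LW(W+1)$ positions for parameters. Cover $[-B,B]$ by at
most $3B/\eta$ intervals of length $\eta$. Group the networks by their depth, by a
list of $W$ positions (repetitions allowed) outside which the parameters vanish,
and by an interval containing each listed parameter. This gives the stated number
of groups.

By induction, all values in layer $\ell$ have size at most $A^\ell$. For two
networks in one group, the largest difference $e_\ell$ in layer $\ell$ therefore
satisfies $e_0=0$ and
$e_\ell\le WBe_{\ell-1}+(W+1)\eta A^{\ell-1}\le Ae_{\ell-1}+\eta A^\ell$. Hence
$e_\ell\le\ell A^\ell\eta$.
\end{proof}

\begin{lemma}[Least squares]\label{lem:oracle}
Let $\mF$ be a class of continuous functions that is a union of $Q$ sets of
diameter at most $\sigma/n$. Suppose that $\|f^*-f_0\|_{L^\infty(\mu)}\le\eps$ for
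some $f^*\in\mF$, and let $t>0$. With probability at least $1-2e^{-t}$, every
estimator \eqref{eq:estimator} with $C_B\ge\|f_0\|_{L^\infty(\mu)}$ satisfies
\[
  \|\hat f-f_0\|_{L^2(\mu)}^2\le(8\sigma^2+4C_B^2)\,\theta,\qquad
  \theta=\frac{3\eps^2}{8\sigma^2}+\frac{1+\log Q+2t}{n}.
\]
\end{lemma}

\begin{proof}
Define
\begin{gather*}
  \lambda(\xi,h)=\exp\Bigl(\frac{\xi^2-(\xi-h)^2}{4\sigma^2}\Bigr),\qquad
  Z(f)=\prod_{i=1}^n\lambda\bigl(\xi_i,(f-f_0)(X_i)\bigr),\\
  H(f)=\int\bigl(1-e^{-(f-f_0)^2/(8\sigma^2)}\bigr)\,d\mu .
\end{gather*}
Since $\xi_i-(f-f_0)(X_i)=Y_i-f(X_i)$, the function $\tilde f$ maximizes $Z$ over
$\mF$. For $\xi\sim N(0,\sigma^2)$ and $h\in\R$,
\[
  \E\,\lambda(\xi,h)=e^{-h^2/(8\sigma^2)},\qquad
  \E\,\lambda(\xi,h)^{-1}=e^{3h^2/(8\sigma^2)},\qquad
  \E\,e^{\xi^2/(4\sigma^2)}=\sqrt2 .
\]
Put $a=t+3n\eps^2/(8\sigma^2)$. By the second identity and Markov's inequality,
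$Z(f^*)>e^{-a}$ except on an event of probability at most $e^{-t}$.

From each of the $Q$ sets that meets $\{H>\theta\}$, choose a member $g$ with
$H(g)>\theta$. The inequality $|v|e^{-v^2}\le1/2$ gives
$|\partial_h\lambda(\xi,h)|\le e^{\xi^2/(4\sigma^2)}/(2\sigma)$. So every $f$ in the
same set as $g$ satisfies
\[
  Z(f)\le V_g:=\prod_{i=1}^n\Bigl(\lambda\bigl(\xi_i,(g-f_0)(X_i)\bigr)
      +\frac{e^{\xi_i^2/(4\sigma^2)}}{2n}\Bigr).
\]
By independence, $\E V_g\le(1-H(g)+1/n)^n\le e^{1-n\theta}=e^{-a-t}/Q$. By Markov's
inequality and a union bound, all the $V_g$ are less than $e^{-a}$ except on an
event of probability at most $e^{-t}$.

Outside the two exceptional events, $H(f)>\theta$ implies $Z(f)<Z(f^*)$. Hence
$H(\tilde f)\le\theta$. Finally, $\Delta=|\hat f-f_0|$ is at most
$\min\{|\tilde f-f_0|,2C_B\}$ almost everywhere for $\mu$, and
$1-e^{-v}\ge v/(1+v)$ for $v\ge0$. Therefore
\[
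  \theta\ge H(\tilde f)\ge\int\frac{\Delta^2}{8\sigma^2+\Delta^2}\,d\mu
  \ge\frac{\|\hat f-f_0\|_{L^2(\mu)}^2}{8\sigma^2+4C_B^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Put $\eps=n^{-\beta/(2\beta+d)}$ and $t=n^{d/(2\beta+d)}$, so that
$t=n\eps^2=\eps^{-d/\beta}$ and $W=C_1t$. For large $n$, Theorem~\ref{thm:approx}
provides $f^*\in\mF$ with $\|f^*-f_0\|_{L^\infty(\mu)}\le\eps$. Rounding $W$ and $L$
down does not change $\mF$. For large $n$ we have $D\le W\le n$ and
$1\le B\le n^b$, so Lemma~\ref{lem:entropy} with $\eta=\sigma/(nLA^L)$ divides $\mF$
into $Q$ sets of diameter at most $\sigma/n$, where
$\log Q\le C'(L,b,\sigma)\,W\log n$. In Lemma~\ref{lem:oracle} we then have
$\theta\le C''(C_1,L,b,\sigma)\,\eps^2\log n$, which proves the theorem.
\end{proof}

\end{document}
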